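# Optimal convergence rates for minimization of the Wiener sheet with noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the average-case error of algorithms that minimize a sample function of the Wiener sheet on $[0,1]^d$ using $n$ evaluations with independent Gaussian noise. For fixed dimension and noise level, the best nonadaptive algorithm returns a point whose value exceeds the minimum by order $n^{-1/4}$ in root mean square. This is the univariate rate, with no logarithmic factor. For nonadaptive estimation of the minimum value, the optimal order is instead $n^{-1/4}(\log n)^{(d-1)/2}$. With exact evaluations the two nonadaptive orders are $n^{-1/2}$ and $n^{-1/2}(\log n)^{d-1}$. If noisy evaluations are made in $r\ge2$ rounds, both errors have optimal order $n^{-(1-2^{-r})/2}$, uniformly in $r$. For product Matérn models we prove upper bounds whose exponents are also independent of $d$. The constants depend on $d$.

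**Keywords** Global optimization · Wiener sheet · Noisy information · Sparse grids · Adaptivity

## 1 Introduction

The average-case theory of global optimization is best developed for the Wiener process on an interval. Ritter [14] showed that the optimal error of nonadaptive algorithms with $n$ exact evaluations has order $n^{-1/2}$. With Gaussian noise, equispaced points give order $n^{-1/4}$ [5]. Calvin [3] proved that no nonadaptive choice of points improves on this order when the minimum is estimated by the minimum of the conditional mean. He also pointed out that, with noise, adaptive algorithms cannot beat $n^{-1/2}$.

A standard multivariate version of this model is the Wiener sheet. For linear problems under this measure, the dimension enters the rate through a power of $\log n$. For example, $L_2$ approximation from exact values has error of order $n^{-1/2}(\log n)^{d-1}$ [19]. Optimization is nonlinear, and the early work on its multivariate average complexity gave only upper bounds [18]. One would like to know whether it pays the same price for dimension, and how much adaptivity is needed to get from $n^{-1/4}$ to $n^{-1/2}$.

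We answer both questions for the Wiener sheet. The answer depends on whether the algorithm must return a good point or estimate the minimum value. For fixed dimension and noise level, the optimal root mean-squared errors have the following orders.

| Evaluations | Returning a point | Estimating the minimum |
|---|---|---|
| nonadaptive, exact | $n^{-1/2}$ | $n^{-1/2}(\log n)^{d-1}$ |
| nonadaptive, noisy | $n^{-1/4}$ | $n^{-1/4}(\log n)^{(d-1)/2}$ |
| $r\ge2$ rounds, noisy | $n^{-(1-2^{-r})/2}$ | $n^{-(1-2^{-r})/2}$ |

The rates for returning a point do not involve $d$. For $d\ge2$, a nonadaptive algorithm can therefore optimize the function to an accuracy at which no such algorithm can approximate the function in $L_2$ or estimate its minimum. The last row is uniform in $r$, so order $n^{-1/2}$ is attainable with noise if and only if $r\ge\log_2\log n-O(1)$.

Section 2 describes the problem and related work, and Sect. 3 collects facts about conditional Gaussian distributions. The upper bound is proved in Sect. 4 for a class that includes product Matérn fields. Sections 5 and 6 complete the table for the Wiener sheet.

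## 2 Problem description

Let $f$ be a centered Gaussian field on $T=[0,1]^d$ with continuous sample functions. Write $f^*$ for its minimum and $t^*$ for its minimizer, which is almost surely unique for the fields considered here (Lemma 3). The Wiener sheet has covariance $\prod_i\min(s_i,t_i)$. An evaluation at $t$ returns $f(t)$ plus an independent normal error with mean $0$ and variance $\sigma^2\ge0$.

An algorithm with $r$ rounds chooses, in each round, a list of evaluation points based on the results of earlier rounds. It may repeat points and use internal randomization, and it makes at most $n$ evaluations in total. The case $r=1$ is nonadaptive and $r=n$ is fully adaptive. The algorithm returns a point $\hat t\in T$, not necessarily an evaluation point, and a number $\hat v$. With $\|\cdot\|_q$ the $L_q(P)$ norm, set
$$
e^{\rm loc}_{n,r}=\inf\|f(\hat t)-f^*\|_2,\qquad e^{\rm val}_{n,r}=\inf\|\hat v-f^*\|_2,
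$$
where the infima are over all such algorithms. The error bounded in [3] is of the second kind. We count evaluations only, and not the cost of computing with them.

Let $\Delta_{i,h}$ be the difference operator with step $h$ in coordinate $i$. We call $f$ *admissible with smoothness* $\alpha>0$ if it is the Wiener sheet and $\alpha=1/2$, or if it satisfies the following two conditions.

**(A1)** There is an integer $M>\max(\alpha,1)$ such that
$$\Big\|\prod_{i\in u}\Delta_{i,h_i}^Mf(t)\Big\|_2\le C\prod_{i\in u}h_i^\alpha$$
for every nonempty $u\subset\{1,\dots,d\}$, whenever the points involved lie in $T$.

**(A2)** For each $i$, the map sending $\psi$ to the function $t\mapsto\psi(t_i)$ is bounded from the Sobolev space $H^{\alpha+1/2}(\mathbb R)$ to the Cameron–Martin space of $f$.

The Wiener sheet satisfies (A1) with $M=2$. It fails (A2) because it vanishes on part of the boundary. Both conditions hold if the covariance is a product of stationary univariate covariances with spectral densities comparable to $(1+\omega^2)^{-\alpha-1/2}$. Indeed, the variance in (A1) then factorizes, and the Cameron–Martin space is the tensor product of the spaces $H^{\alpha+1/2}([0,1])$. This includes product Matérn covariances of every smoothness $\alpha$.

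For $d=1$ and adaptive noisy evaluations of the Wiener process, Wang, Tan and Scarlett [17] placed the optimal mean error between the orders $(n\log n)^{-1/2}$ and $n^{-1/2}\log n$. Adaptive algorithms with exact evaluations converge much faster [4,7]. For sufficiently smooth Gaussian priors in several variables, bounds within logarithmic factors of $n^{-1/2}$ follow from the regret bounds of [8,20].

Ding, Tuo and Zhang [6] use Brownian field kernels and sparse grids for noisy optimization. Their bounds concern functions in the Cameron–Martin space, which has probability zero, and contain powers of $\log n$ that grow with $d$. The effect of limiting the number of rounds has been studied in the worst case over balls of such spaces [10,11].

Throughout, $C$ and $c$ are positive constants that may depend on the law of $f$, on $\sigma$, and on displayed subscripts. They never depend on $n$, $r$ or a length scale. The symbol $\asymp$ denotes two-sided bounds with such constants. Distances are in the maximum norm. A *dyadic number* is $2^{-j}$ with $j\ge0$. Dyadic intervals and cubes are half-open, but closed at $1$, so that those of a given size form a partition.

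## 3 The conditional distribution

Let $\mathcal F$ be generated by the observations and the internal randomization. Given $\mathcal F$, we have $f=m+g$, where $m$ is the conditional mean and $g$ is a centered Gaussian field. The covariance of $g$ is the same as if the evaluation points had been fixed in advance. Write $\Sigma(t)$ for the conditional variance at $t$.

If $\hat f$ is a linear estimator based on those points and $\|\cdot\|$ is a continuous seminorm, then
$$
E(\|g\|\mid\mathcal F)\le E\|f-\hat f\|,\tag{1}
$$
where the right side is computed with the points fixed. This is Jensen's inequality, since for fixed points $f-\hat f$ is the sum of the independent centered terms $g$ and $m-\hat f$.

The remaining facts apply to any $\sigma$-field $\mathcal F$ given which $f$ is Gaussian; see [1] for background. Suppose that a functional $\Psi$ of $g$ is Lipschitz with constant $\tau$ with respect to the Cameron–Martin norm of $g$. The Gaussian concentration inequality states that, for either sign and $x>0$,
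$$
P\big(\pm(\Psi-E(\Psi\mid\mathcal F))> x\tau\mid\mathcal F\big)\le e^{-x^2/2}.\tag{2}
$$
For $B\subset U$ this applies to $\Psi=\inf_Bf-\inf_Uf$, with $\tau$ any bound on the standard deviations of $g(s)-g(t)$, $s\in B$, $t\in U$. Since $\Psi=0$ when $t^*\in B$,
$$
E(\Psi\mid\mathcal F)\le\tau\sqrt{2\log\big(1/P(t^*\in B\mid\mathcal F)\big)}.\tag{3}
$$
If $E(\|g\|\mid\mathcal F)\le R$, then every linear functional bounded by the seminorm has standard deviation at most $2R$. Hence, by (2),
$$
E\big(\exp(\|g\|/R)\mid\mathcal F\big)\le C.\tag{4}
$$

Finally, suppose that $\sum c_k\psi_k$ has norm at most $(\sum c_k^2)^{1/2}$ in the Cameron–Martin space of $f$, for all finite sequences $(c_k)$. Subtracting $\sum\psi_k(s)\psi_k(t)$ from the covariance of $f$ then leaves a covariance. On an enlarged probability space we may therefore write
$$
f=f_0+\sum_k\zeta_k\psi_k,\tag{5}
$$
where the $\zeta_k$ are independent standard normal variables, independent of $f_0$.

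## 4 Upper bound

We state and prove the upper bound first. The four lemmas that it uses are proved afterwards.

**Theorem 1** *Let $f$ be admissible with smoothness $\alpha$, and let $\eta=1/(2\alpha+1)$. If $\sigma>0$, then for all $n,r\ge1$,*
$$
e^{\rm loc}_{n,r}\le Cn^{-(1-\eta^r)/2},
$$
*and for $r\ge2$ the same bound holds for $e^{\rm val}_{n,r}$. If $\sigma=0$, then $e^{\rm loc}_{n,1}\le Cn^{-\alpha}$.*

The idea is that choosing a point requires only comparisons between near-minimizers. At each scale these occupy a bounded number of cubes, and they are rarely far apart. We can thus let the error in $f(s)-f(t)$ grow slowly with $|s-t|$. A thinned sparse grid achieves this with the same order of cost as a univariate grid. Similar thinning removes logarithms from approximation in the energy norm [2]. Later rounds repeat the construction inside promising cubes.

For $A\subset T$ let $G(A)=\inf_Af-f^*$, and let $\operatorname{osc}(g;A)=\sup_Ag-\inf_Ag$. Set $\gamma=(\alpha+1)d$ and $\Lambda(x)=\log^\gamma(e+x)$. For a dyadic cube $A$ of side $\ell$, put
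$$
\omega(A)=\exp\left(-\frac{G(A)}{\ell^\alpha\Lambda(\operatorname{dist}(t^*,A)/\ell)^2}\right).
$$
Let $\Omega_\ell\ge1$ be the sum of $\omega(A)$ over the dyadic cubes of side $\ell$.

Fix $\mathcal F$ and a dyadic number $\delta$. Dyadic cubes of side $\delta$ are called *cells*. Let $B^*$ be the cell containing $t^*$, and let $p(B)=P(t^*\in B\mid\mathcal F)$. Give a dyadic cube $A$ of side $\ell=2^a\delta$, $a\ge0$, the weight
$$
w(A)=\frac{1}{2(1+a)^2}E\left(\frac{\omega(A)}{\Omega_\ell}\,\Big|\,\mathcal F\right).
$$
The weights of all these cubes sum to at most $1$.

A *system of levels* with constant $K$ assigns to each cell an $\mathcal F$-measurable integer $a(B)\in[0,\log_2(1/\delta)]$ such that
$$
E\big(\operatorname{osc}(g;B\cup B')\mid\mathcal F\big)\le K(2^a\delta)^\alpha\Lambda\left(\frac{\operatorname{dist}(B,B')}{2^a\delta}\right)\quad\text{whenever }a\ge\max(a(B),a(B')).\tag{6}
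$$
Let $a_0$ be the least integer with $P(a(B^*)\le a_0\mid\mathcal F)\ge3/4$, and let $a^*=\max(a_0,a(B^*))$. Let $A^*$ be the dyadic cube of side $2^{a^*}\delta$ containing $t^*$.

Finally, let $t'$ minimize $f'=m+g'$, a conditionally independent copy of $f$ given $\mathcal F$. This is the point chosen by posterior sampling [15]. Our algorithms return $\hat t=t'$ and $\hat v=m(t')$.

*Proof of Theorem 1* We may assume that $n$ is large.

*One round.* Use the design of Lemma 1 with $A=T$, $\lambda=1$ and $h=\delta$. Since $\Lambda(x)\le C2^{\alpha a}\Lambda(2^{-a}x)$, inequalities (1) and (9) show that $a(B)\equiv0$ is a system of levels. Lemma 4 gives
$$\|f(t')-f^*\|_2\le C\delta^\alpha.$$
The budget allows $\delta\asymp1/n$ if $\sigma=0$, and $\delta\asymp n^{-\eta}$ if $\sigma>0$. This proves the assertions for $r=1$.

*The algorithm for $r\ge2$.* We may assume $r\le\lceil\log\log n/\log(1/\eta)\rceil$, since $n^{\eta^r}\le e$ at that value. Let $n_k=c_1n2^{k-r}$, with $c_1$ a small constant. Let $h_k(\ell)$ be the smallest dyadic number that is at least $(\ell/n_k)^\eta$. Put $\delta_0=1$ and $\delta_k=h_k(\delta_{k-1})$.

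By induction $\delta_{k-1}^{-2\alpha}\le n_k$, so $h_k(\ell)\le\ell$ for dyadic $\ell\ge\delta_{k-1}$. Solving the recursion gives
$$
\log(1/\delta_k)=\frac{1-\eta^k}{2\alpha}\log n+O(1+r-k).\tag{7}
$$
Fix $1+\eta<\mu_0<\mu<2$. By (7), $\delta_k\ge\delta_{k-1}^{\mu_0}$ for $2\le k\le r$ when $n$ is large.

Round 1 is as above, with $\delta=\delta_1$. Let $\mathcal F_k$ be the information after round $k$. In round $k\ge2$, compute the weights for $\mathcal F_{k-1}$ and $\delta_{k-1}$. For each dyadic cube $A$ of side $\ell\ge\delta_{k-1}$, set $h=h_k(\ell)$. If $w(A)\ge h^{2\alpha}$, use the design of Lemma 1 on $A$ with $\lambda=w(A)$. Otherwise skip $A$.

The cost for $A$ is at most $Cw(A)\ell h^{-2\alpha-1}\le Cw(A)n_k$. The total cost is therefore at most $n$ if $c_1$ is small enough.

*The error.* Let $K_0=E\sup|f|$. For $k\ge2$ and a cell $B$ of side $\delta_k$, let $a_k(B)$ be the least integer $a\ge0$ with
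$$
E\big(\sup_B|g|\mid\mathcal F_k\big)\le K_0(2^a\delta_k)^\alpha .
$$
By (1) with $\hat f=0$, we have $2^{a_k(B)}\delta_k\le1$. Thus $a_k$ is a system of levels with constant $4K_0$. Put $a_1\equiv0$.

Suppose that $B$ lies in a dyadic cube $A$ of side $\ell=2^a\delta_{k-1}$, $a\ge0$. Then $\delta_k\le h=h_k(\ell)\le2^{1+\eta a}\delta_k$. If $h<\ell^\mu$, then $\delta_{k-1}^{\mu_0}\le h<2^{\mu a}\delta_{k-1}^\mu$, which implies $\log(1/h)\le Ca$. Whether or not $h<\ell^\mu$, Lemma 1 and (1) therefore give
$$
E\big(\sup_B|g|\mid\mathcal F_k\big)\le Cw(A)^{-1/2}h^\alpha(1+a)^\gamma .
$$
This also holds if $A$ was skipped, because then $w(A)^{-1/2}h^\alpha>1$.

The bound holds simultaneously for all such pairs $(A,B)$. Apply it to the cube $A^*$ of round $k-1$ and the cell $B^*$ of round $k$:
$$
2^{a_k(B^*)}\le C2^{\eta a^*}(1+a^*)^{\gamma/\alpha}w(A^*)^{-1/(2\alpha)}.\tag{8}
$$
Write the right side as $2^{\eta_1a^*}V$, where $\eta_1=(1+\eta)/2<1$. For all large $q$,
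$$V^q\le C_q2^{-(d+1)a^*}w(A^*)^{-q/(2\alpha)}.$$
By Lemma 4(a), every moment of $V$ is bounded uniformly in $k$, $r$ and $n$.

Let $u_k=\|2^{a_k(B^*)}\|_{q_0}$, with $q_0$ as in Lemma 4. Hölder's inequality, (8) and Lemma 4(a) give $u_k\le Cu_{k-1}^{\eta_1}$. Since $u_1=1$, the $u_k$ are uniformly bounded. Lemma 4(b) now yields $\|f(t')-f^*\|_2\le C\delta_r^\alpha$. Moreover,
$$
\|m(t')-f(t')\|_2^2=E\Sigma(t^*)\le C\delta_r^{2\alpha}E\,2^{2\alpha a_r(B^*)}\le C\delta_r^{2\alpha}.
$$
Both bounds in the theorem follow from (7) with $k=r$. □

**Lemma 1** *Assume (A1). Let $A$ be a dyadic cube of side $\ell$, let $h\le\ell$ be dyadic, and let $0<\lambda\le1$. There is a linear estimator $\hat f$, based on at most $C(\ell/h)(1+\lambda\sigma^2h^{-2\alpha})$ nonadaptive evaluations, such that for all dyadic cubes $B,B'\subset A$ of side $h$,*
$$
E\operatorname{osc}(f-\hat f;B\cup B')\le C\lambda^{-1/2}h^\alpha\Lambda(\operatorname{dist}(B,B')/h),\tag{9}
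$$
$$
E\sup_B|f-\hat f|\le C\lambda^{-1/2}h^\alpha\Lambda(1/h).\tag{10}
$$
*If $h\ge\ell^\mu$ for some $1<\mu<2$, then $\Lambda(1/h)$ in (10) can be replaced by $C_\mu$.*

*Proof* Write $\ell=2^{-i}$ and $h=2^{-L}$. On an edge of $A$, let $P_j$ be piecewise polynomial interpolation of degree $M-1$ on $2^j$ equal subintervals, at equispaced nodes that include the endpoints. Set $P_{-1}=0$. On $A$,
$$
f=\sum_{\mathbf j\in\mathbb N_0^d}f_{\mathbf j},\qquad f_{\mathbf j}=\bigotimes_{\nu=1}^d(P_{j_\nu}-P_{j_\nu-1})f .
$$
Expand $f_{\mathbf j}$ in the nodal basis of its product grid. Each coefficient is a bounded linear combination of boundedly many values on that grid. In a coordinate with $j_\nu\ge1$, this combination annihilates polynomials of degree less than $M$, so it is a combination of $M$th differences.

Define
$$
k=i+\max_\nu j_\nu,\qquad x=L-k,\qquad s=\sum_{\nu:\,j_\nu\ge1}(i+j_\nu)-k,
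$$
with $s=0$ when $\mathbf j=0$. At most $C(1+s)^{d-2}$ indices share a pair $(x,s)$. The grid for $\mathbf j$ has at most $C(\ell/h)2^{s-x}$ nodes. By (A1), for $\mathbf j\ne0$ the coefficients have standard deviation at most $Ch^\alpha2^{\alpha(x-s)}$.

Let $z=2^{s-x}(1+s)^d$, and keep the indices with $z\le1$. These include $\mathbf j=0$. For each kept index, evaluate every node of its grid $1+\lfloor\lambda\sigma^2h^{-2\alpha}z^{-1/2}\rfloor$ times, and estimate $f_{\mathbf j}$ from the averages. Let $\hat f$ be the sum of these estimates. The number of evaluations is at most
$$
C(\ell/h)(1+\lambda\sigma^2h^{-2\alpha})\sum_{\mathbf j\text{ kept}}z^{1/2}(1+s)^{-d}.
$$
For fixed $s$ the values of $z$ form a geometric sequence, so the last sum is at most $C\sum_s(1+s)^{-2}\le C$.

The coefficient errors at index $\mathbf j$ have standard deviation at most $C\lambda^{-1/2}h^\alpha\varepsilon_{\mathbf j}$, where $\varepsilon_{\mathbf j}=z^{1/4}$ for kept indices and $\varepsilon_{\mathbf j}=2^{\alpha(x-s)}$ for the others. In both cases $\varepsilon_{\mathbf j}\le(1+s)^{\alpha d}$. No index with $s>x$ is kept. Hence the sum $\Gamma_x$ of the $\varepsilon_{\mathbf j}$ with a given $x$ satisfies
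$$
\Gamma_x\le C2^{\alpha x}\quad(x<0),\qquad\Gamma_x\le C(1+x)^{\gamma-1}\quad(x\ge0).
$$

The basis functions of index $\mathbf j$ are bounded, have bounded overlap, and have Lipschitz constant at most $C2^k$. If $x<0$, at most $C2^{d|x|}$ of their supports meet $B\cup B'$. Taking the maximum of the corresponding Gaussian errors costs a factor $C\sqrt{1+|x|}$. If $x\ge0$, only boundedly many supports meet $B\cup B'$. With $y=\operatorname{dist}(B,B')/h$, the left side of (9) is therefore at most $C\lambda^{-1/2}h^\alpha$ times
$$
\sum_{x<0}\Gamma_x\sqrt{1+|x|}+\sum_{x=0}^L\Gamma_x\min\big(1,2^{-x}(2+y)\big)\le C\Lambda(y).
$$
Replacing the minimum by $1$ gives (10).

Now suppose $L\le\mu i$. The indices with $s=0$ contribute at most $C\sum_{x\ge0}2^{-x/4}$ to $\sum_{x\ge0}\Gamma_x$. An index with $s>0$ has $s>i$ and $x\le(\mu-1)i$, so it is not kept. Such indices contribute at most $C(1+i)^d2^{-\alpha(2-\mu)i}\le C_\mu$. □

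For a continuous random function on an interval or a cube, let $X(\epsilon)$ be the set of points whose value is within $\epsilon$ of the minimum. Let $N(\delta,\epsilon)$ be the number of dyadic intervals or cubes of side $\delta$ on which its infimum is within $\epsilon$ of the minimum.

Counts of near-optimal points of Brownian motion are used in [7,17], and fractional Brownian motion near its maximum is studied in [12]. We need a bound that holds after adding an arbitrary function. Its second part uses the single-coefficient argument of the isolation lemma [13].

Fix a smooth function $0\le\phi\le1$, supported in $(-1,2)$ and equal to $1$ on $[0,1]$. For a dyadic interval $I\subset[0,1]$ let $\phi_I(s)=\phi((s-\inf I)/|I|)$. With independent standard normal $\zeta_I$, put
$$
Z=\sum_I|I|^\alpha\zeta_I\phi_I .
$$

**Lemma 2** *Let $F=F_0+bZ$ on a closed interval $S\subset[0,1]$, where $0<b\le1$ and $F_0$ is continuous and independent of $Z$. For dyadic $\delta$, $q,u\ge1$ and $\epsilon,\ell>0$, the function $F$ satisfies*
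$$
\|N(\delta,u\delta^\alpha)\|_q\le C_q(u/b)^{1/\alpha},\qquad P(\operatorname{diam}X(\epsilon)\ge\ell)\le C\left(\frac{\epsilon}{b\ell^\alpha}\right)^{1/2}.
$$
*The constants do not depend on $F_0$, $S$ or $b$.*

*Proof* Condition on $F_0$ and divide by $b$, so that it suffices to treat deterministic $F_0$ and $b=1$. Let $s^*$ be the leftmost minimizer, and let $\mathcal G_j$ be generated by the $\zeta_I$ with $|I|>2^{-j}$. For $|I|=2^{-j}$ put
$$
p_I=P(s^*\in I\mid\mathcal G_j),\qquad G_I=\big(\inf_{I\cap S}F-\min F\big)/|I|^\alpha .
$$
Let $\theta=1/(4q)$, and define
$$
\Phi_j=\sum_{|I|=2^{-j}}e^{-G_I^2},\qquad\Theta_j=\sum_{|I|=2^{-j}}p_I^\theta .
$$
We bound each of these sums in terms of the other.

If $G_I<y$, then decreasing $\zeta_I$ by $y$ puts the minimizer in $I$ or in one of its neighbors. Let $\tilde p_I$ be the sum of $p_J$ over these intervals. The Cameron–Martin formula and the Cauchy–Schwarz inequality give
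$$P(G_I<y\mid\mathcal G_j)\le\tilde p_I^{1/2}e^{y^2/2}.$$
Integrating against $2ye^{-y^2}dy$ shows that $E(e^{-G_I^2}\mid\mathcal G_j)\le2\tilde p_I^{1/2}$. By Minkowski's inequality, then Hölder's inequality and $\sum p_I=1$,
$$
E(\Phi_j^q\mid\mathcal G_j)^{1/q}\le6\sum_Ip_I^{2\theta}\le6\Theta_j^\chi,\qquad\chi=\frac{1-2\theta}{1-\theta}<1.\tag{11}
$$

Conversely, let $J\subset I$ have length $2^{-j-l}$. Given $\mathcal G_{j+l}$, the values of $F$ have standard deviation at most $C|J|^\alpha$. By (3) and Markov's inequality, $G_J^2\le C\log(1/p_J)$ with conditional probability at least $1/2$. Also $G_I\le2^{-\alpha l}G_J$. Fix $l$ so that $C4^{-\alpha l}\le\theta$. Then $E(e^{-G_I^2}\mid\mathcal G_{j+l})\ge p_J^\theta/2$, and so
$$
\Theta_{j+l}\le2^{l+1}E(\Phi_j\mid\mathcal G_{j+l}).
$$
With (11) this gives $\|\Theta_{j+l}\|_q\le C_q\|\Theta_j\|_q^\chi$. Since $\Theta_j\le2^l$ for $j<l$, both $\|\Theta_j\|_q$ and $\|\Phi_j\|_q$ are bounded in $j$.

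We have $N(2^{-j},2^{-\alpha j})\le e\Phi_j$, which proves the first assertion for $u=1$. For general $u$, apply this at the smallest dyadic length that is at least $u^{1/\alpha}\delta$, and subdivide. If there is no such length, use $N\le1/\delta$.

For the second assertion we may assume $\ell\le1$. Choose $j$ with $4\cdot2^{-j}\le\ell<8\cdot2^{-j}$. If $\operatorname{diam}X(\epsilon)\ge\ell$ and $s^*\in I$, where $|I|=2^{-j}$, then
$$
0\le\inf_{S\setminus\operatorname{supp}\phi_I}F-\inf_{I\cap S}F\le\epsilon .
$$
Given the other coefficients, the middle expression is a constant minus $|I|^\alpha\zeta_I$. The conditional probability given $\mathcal G_j$ that $\operatorname{diam}X(\epsilon)\ge\ell$ and $s^*\in I$ is thus at most
$$\min(p_I,\epsilon2^{\alpha j})\le(p_I\epsilon2^{\alpha j})^{1/2}.$$
Sum over $I$ and use $E\sum p_I^{1/2}\le E\Theta_j\le C$. □

**Lemma 3** *For dyadic $\delta$, $q,u\ge1$ and $\epsilon,\ell>0$, an admissible field satisfies*
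$$
\|N(\delta,u\delta^\alpha)\|_q\le C_qu^{d/\alpha},\qquad P(\operatorname{diam}X(\epsilon)\ge\ell)\le C(\epsilon/\ell^\alpha)^{1/4}.\tag{12}
$$
*In particular its minimizer is almost surely unique. Moreover, $\|\Omega_\ell\|_q\le C_q$ for all dyadic $\ell$.*

*Proof* Let $\beta=\alpha+1/2$. Put $v_j=\sum_{|I|=2^{-j}}c_I|I|^\alpha\phi_I$, and let $\bar c_j$ be the Euclidean norm of its coefficients. Bounded overlap and interpolation between integer orders give
$$\|v_j\|_{L_2}\le C2^{-\beta j}\bar c_j,\qquad\|v_j\|_{H^{2\beta}}\le C2^{\beta j}\bar c_j.$$
Hence $|\langle v_i,v_j\rangle_{H^\beta}|\le C2^{-\beta|i-j|}\bar c_i\bar c_j$, and $\|\sum v_j\|_{H^\beta}^2\le C\sum c_I^2$.

Under (A2), it follows from (5) that for each $i$ we can write $f(t)=f_0(t)+bZ(t_i)$, with a constant $b>0$. Lemma 2 then applies to
$$F_i(s)=\min\{f(t):t_i=s\}.$$
The count $N$ for $f$ is at most the product of the counts for the $F_i$. The projections of $X(\epsilon)$ are the corresponding sets for the $F_i$. Hölder's inequality and a union bound prove (12) in this case.

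For the Wiener process ($d=1$), the map $\psi\mapsto\psi-\psi(0)$ gives $f=f_0+bZ-bZ(0)$. The additive constant affects neither $N$ nor $X$, so Lemma 2 applies again.

Consider the sheet with $d\ge2$, and let $T_\rho=[\rho,1]^d$. The function $\psi(t_i)\prod_j\min(1,t_j/\rho)$ has Cameron–Martin norm at most $C\rho^{-d/2}\|\psi\|_{H^1}$. The preceding argument thus applies to the restriction of $f$ to $T_\rho$, with $b=c\rho^{d/2}$. For that restriction it gives the two bounds
$$
C_qu^{2d}\rho^{-d^2}\qquad\text{and}\qquad C\rho^{-d/4}(\epsilon/\sqrt\ell)^{1/2}.\tag{13}
$$

Let $\rho^*$ be the largest dyadic $\rho\le1/2$ with $X(\rho)\subset T_\rho$. Then
$$
P(\rho^*<\rho)\le P(f^*\ge-2\rho^{1/4})+P\big(\inf_{T\setminus T_\rho}f\le-\rho^{1/4}\big).
$$
For the two-parameter sheet, $P(f^*\ge-x)\le\exp(-c\log^2(1/x))$ for small $x$ [9]. By restriction to a face, this holds for all $d\ge2$. The second term is at most $C\exp(-c\rho^{-1/2})$, by scaling and (2). Thus $P(\rho^*\le\rho)\le C_q\rho^q$ for every $q$.

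If $\epsilon<\rho^*$, then $N(\delta,\epsilon)$ and $X(\epsilon)$ are unchanged by restriction to $T_{\rho^*}$. Decompose according to the value of $\rho^*$, and apply the Cauchy–Schwarz inequality and (13). The sums over $\rho$ converge and give (12) on this event. The complementary event has probability at most $C\epsilon$. On it, with $\epsilon=u\sqrt\delta$, we have $N\le\delta^{-d}\le(u/\rho^*)^{2d}$. This proves (12).

To bound $\Omega_\ell$, group the cubes by integers $i\ge0$ and $u\ge1$ according to
$$
2^i-1\le\operatorname{dist}(t^*,A)/\ell<2^{i+1}-1,\qquad e^{-u}<\omega(A)\le e^{1-u}.
$$
Put $y_{i,u}=u\Lambda(2^{i+1})^2$. A group has at most $N(\ell,y_{i,u}\ell^\alpha)$ members, and it is empty unless $\operatorname{diam}X(y_{i,u}\ell^\alpha)\ge(2^i-1)\ell$. By (12) and the Cauchy–Schwarz inequality,
$$
\|\Omega_\ell\|_q\le C_q\sum_{i,u}e^{-u}y_{i,u}^{d/\alpha}\big(y_{i,u}2^{-\alpha i}\big)^{1/(8q)}\le C_q .\qquad\square
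$$

**Lemma 4** *Let $f$ be admissible and conditionally Gaussian given $\mathcal F$. Let $a(\cdot)$ be a system of levels with constant $K$, and let $q_0=8(d+1+\alpha)$.*

*(a) For every $q\ge1$,*
$$
E\,2^{qa^*}\le5E\,2^{qa(B^*)},\qquad E\big(2^{-(d+1)a^*}w(A^*)^{-q}\big)\le C_{K,q}.
$$
*(b) If $\|2^{a(B^*)}\|_{q_0}\le K'$, then*
$$
E\,p(B^*)^{-1/4}\le C_{K,K'},\qquad\|f(t')-f^*\|_2\le C_{K,K'}\delta^\alpha .
$$

*Proof* The first inequality follows from $P(a(B^*)\ge a_0\mid\mathcal F)\ge1/4$.

Condition on $\mathcal F$. Fix a cell $B$ with $p(B)>0$. Let $a=\max(a_0,a(B))$ and $\ell=2^a\delta$, and let $A\supset B$ be the dyadic cube of side $\ell$. For $i\ge0$, let $U_i$ be the union of the cells of level at most $a$ within distance $2^i\ell$ of $B$. By (6), inequalities (2) and (3) apply to $\Psi_i=\inf_Bf-\inf_{U_i}f$ with $\tau_i=2K\ell^\alpha\Lambda(2^i)$.

Put $y=\sqrt{2\log(1/p(B))}$, and consider the three events
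$$
a(B^*)\le a,\qquad\Omega_\ell\le8E(\Omega_\ell\mid\mathcal F),\qquad\Psi_i\le\tau_i(y+i+3)\ \text{ for all }i.
$$
They fail with conditional probabilities at most $1/4$, $1/8$ and $1/8$. On their intersection, take the least $i$ with $t^*\in U_i$. Then $G(A)\le\Psi_i$ and $2^i\le2(1+\operatorname{dist}(t^*,A)/\ell)$. Consequently
$$\omega(A)\ge e^{-C(1+y)}\ge c_\theta p(B)^\theta\quad\text{for every }\theta>0.$$
The definition of $w$ now gives
$$
p(B)^\theta\le H_aw(A),\qquad H_a=C_\theta(1+a)^2E(\Omega_{2^a\delta}\mid\mathcal F).\tag{14}
$$

Each cube of side $2^a\delta$ contains $2^{ad}$ cells, and the weights sum to at most $1$. Summing over cells and using (14) with $\theta=1/(q+1)$, we get
$$
E\big(w(A^*)^{-q}1_{\{a^*=a\}}\mid\mathcal F\big)\le2^{ad}H_a^{q+1}.
$$
Multiply by $2^{-(d+1)a}$, take expectations using Lemma 3, and sum over $a$. This proves (a).

The same computation with $\theta=1/2$ gives $E(2^{-(d+1)a^*}p(B^*)^{-1/2})\le C$. The first part of (b) follows by the Cauchy–Schwarz inequality.

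Let $B'$ be the cell containing $t'$, and set
$$
R(B,B')=K\delta^\alpha2^{\alpha\max(a(B),a(B'))}\Lambda(\operatorname{dist}(B,B')/\delta),\qquad Q_B=\frac{\operatorname{osc}(g;B\cup B')}{R(B,B')}.
$$
Since $B'$ is conditionally independent of $g$, (4) and (6) give
$$E\big(p(B^*)e^{Q_{B^*}}\big)\le E\sum_Bp(B)e^{Q_B}\le C.$$
By Hölder's inequality,
$$
E\,e^{Q_{B^*}/5}\le\big(E\,p(B^*)e^{Q_{B^*}}\big)^{1/5}\big(E\,p(B^*)^{-1/4}\big)^{4/5}\le C.
$$
By symmetry the same holds with $g'$ in place of $g$. Because $f'(t')\le f'(t^*)$,
$$
f(t')-f^*\le g(t')-g(t^*)+g'(t^*)-g'(t')\le V\delta^\alpha\Lambda(z),
$$
where $z=|t'-t^*|/\delta$ and $V$ is a random variable with $\|V\|_4\le C$. For $x\ge1$, this inequality and (12) give
$$
P(x\le z<2x)\le P(V>x^{\alpha/2})+P\big(\operatorname{diam}X(x^{\alpha/2}\Lambda(2x)\delta^\alpha)\ge x\delta\big)\le Cx^{-\alpha/9}.
$$
Thus $\|\Lambda(z)\|_4\le C$, which proves the second part of (b). □

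## 5 Lower bound

From now on $f$ is the Wiener sheet, so $\alpha=\eta=1/2$. We show that Theorem 1 is sharp for this model. We do not claim sharpness for the other admissible fields. Two lemmas follow the proof.

**Theorem 2** *Let $f$ be the Wiener sheet on $[0,1]^d$. If $\sigma>0$, then for all $n,r\ge1$,*
$$
e^{\rm loc}_{n,r}\asymp n^{-(1-2^{-r})/2},
$$
*and the same holds for $e^{\rm val}_{n,r}$ when $r\ge2$. If $\sigma=0$, then $e^{\rm loc}_{n,1}\asymp n^{-1/2}$. The constants depend only on $d$ and $\sigma$.*

A *slab* of width $\delta$ is a set $I\times[0,1]^{d-1}$, where $I$ is a dyadic interval of length $\delta$. It is *$\kappa$-light* if it has received at most $\kappa\sigma^2/\delta$ evaluations. The idea is that the algorithm knows little about where the minimizer lies within a light slab. It therefore cannot concentrate its next round near the minimizer, which remains in a light slab of a smaller width.

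*Proof* Only the lower bounds remain. Since the errors are nonincreasing in $n$, it suffices to treat large $n$. Let $D=[1/4,3/4]^d$ and $p_0=P(t^*\in D)$. By Lemma 5, $p_0>0$. Let $\kappa$ be a small constant, to be fixed below.

We first find a dyadic $\delta$, with $\sqrt\delta$ of the order claimed, such that the event
$$\mathcal L=\{t^*\in D\text{ and the slab of width }\delta\text{ containing }t^*\text{ is }\kappa\text{-light at the end}\}$$
satisfies
$$
P(\mathcal L)\ge p_0-C\kappa^{1/16},\tag{15}
$$
with $C$ independent of $\kappa$.

If $\sigma=0$ and $r=1$, take the largest dyadic $\delta\le\kappa/n$. The slabs containing evaluation points have total width at most $\kappa$ and are independent of $f$. Lemma 5 gives (15).

If $\sigma>0$ and $r>\log_2\log n$, take the largest dyadic $\delta\le\kappa\sigma^2/n$. Every slab is then $\kappa$-light, and $n^{2^{-r}}\le e$.

Now let $\sigma>0$ and $r\le\log_2\log n$. Put $\kappa_k=\kappa2^{k-r}$ and $\delta_0=1$. Let $\delta_k$ be the largest dyadic number with
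$$\delta_k^2\le\kappa_k\kappa_{k-1}\delta_{k-1}\sigma^2/n.$$
For fixed $\kappa$,
$$
\log(1/\delta_k)=(1-2^{-k})\log n+O(1+r-k).
$$
So $\delta_k\ge\delta_{k-1}^{7/4}$ for $2\le k\le r$ when $n$ is large, and $\sqrt{\delta_r}$ has the claimed order.

Let $W_k$ be the union of the dyadic intervals of length $\delta_k$ whose slabs are not $\kappa_k$-light after round $k$. This set is known before the results of round $k$ are seen, and its length satisfies
$$|W_k|\le n\delta_k^2/(\kappa_k\sigma^2)\le\kappa_{k-1}\delta_{k-1}.$$
Put $\mathcal L_k=\{t^*\in D,\ t_1^*\notin W_k\}$. Lemma 5 gives $P(\mathcal L_1)\ge p_0-C\kappa$. For $k\ge2$, apply Lemma 6 to the algorithm that stops after round $k-1$ and outputs $W_k$. This gives
$$P(\mathcal L_{k-1}\setminus\mathcal L_k)\le C\kappa_{k-1}^{1/16}.$$
Summing over $k$ proves (15) with $\delta=\delta_r$.

In all three cases, choose a dyadic $\delta'\in(\kappa\delta/6,\kappa\delta/3]$. For large $n$ we have $\delta'\ge\delta^{7/4}$. Let $W$ consist of the dyadic interval of length $\delta'$ containing $\hat t_1$ and its neighbors. If $t_1^*\notin W$ and $f(\hat t)-f^*\le\kappa\sqrt\delta$, then $\operatorname{diam}X(\kappa\sqrt\delta)\ge\kappa\delta/6$. By (12), this has probability at most $C\kappa^{1/8}$. Lemma 6 and (15) now give
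$$
P\big(f(\hat t)-f^*>\kappa\sqrt\delta\ \text{ and }\ |\hat v-f^*|>\kappa\sqrt\delta\big)\ge p_0-C\kappa^{1/16}.\tag{16}
$$
Fix $\kappa$ so that the right side is at least $p_0/2$. □

Since (16) is a bound in probability, Theorem 2 also holds for the mean error. For $d=1$ and $r=n$, it closes the logarithmic gap for that error in [17].

The next argument adapts the shifting of intervals used for stationary processes in [16].

**Lemma 5** *We have $P(t^*\in D)>0$, and $P(t^*\in S)\le16^d|S|$ for every Borel set $S\subset D$.*

*Proof* The support of the law of $f$ contains a smooth nonpositive function that is nonzero and supported inside $D$. All functions uniformly close to it have their minimizers in $D$. This gives the first assertion.

For $b\in[3/4,1]^d$, scaling shows that the minimizer over $\prod[0,b_i]$ has the law of $bt^*=(b_it_i^*)_i$. If $t^*\in S$, that minimizer equals $t^*$. Hence $P(t^*\in S)\le P(bt^*\in S)$. Now take $b$ uniformly distributed and condition on $t^*$. The probability that $bt^*\in S$ is zero unless all $t_i^*\ge1/4$, and in that case it is at most $4^d|S|/\prod t_i^*\le16^d|S|$. □

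**Lemma 6** *Let $\delta\le1/4$ and $\delta'\ge\delta^{7/4}$ be dyadic, and let $0<\kappa<1$. Suppose that an algorithm, with any number of rounds, outputs a number $\hat v$ and a union $W$ of dyadic intervals of length $\delta'$ with $|W|\le\kappa\delta$. Let $\mathcal L$ be the event that $t^*\in D$ and its slab of width $\delta$ is $\kappa$-light. Then*
$$
P(\mathcal L,\ t_1^*\in W)+P(\mathcal L,\ |\hat v-f^*|\le\kappa\sqrt\delta)\le C\kappa^{1/16}.
$$

*Proof* We may assume that $\kappa$ is small. Choose a dyadic $\rho\asymp\kappa^{1/4}$ with $\kappa\le\rho\le1/4$.

Let $\mathcal G$ be generated by the exact values of $f$ on the hyperplanes $t_1\in\delta\mathbb Z$, and write $f=m+g$ given $\mathcal G$. Then $m$ is linear in $t_1$ on each slab. The restrictions of $g$ to the slabs are independent of each other and of $\mathcal G$. By scaling, the supremum of $|g|$ over one slab has mean at most $C\sqrt\delta$. Lemma 4 thus applies to $\mathcal G$ with $a(B)\equiv0$.

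Call a cell $B$ a *candidate* if it meets $D$ and $P(t^*\in B\mid\mathcal G)\ge\rho$. There are at most $1/\rho$ candidates. Let $\mathcal E_B$ be the event that $t^*\in B\cap D$ and $\operatorname{dist}(t_1^*,\delta\mathbb Z)>\rho\delta$. By Lemmas 4(b) and 5,
$$
P(t^*\in D,\text{ but }\mathcal E_B\text{ holds for no candidate }B)\le C\rho^{1/4}.\tag{17}
$$

*Removing the information about one slab.* Condition on $\mathcal G$ and fix a candidate $B$. Let $I$ be its projection on the first coordinate, and let $S$ be its slab. Let $P^0$ be the law under which the algorithm is run on $f-g1_S$ instead of $f$. Under $P^0$, the outputs and the rest of $g$ are jointly independent of $g|_S$.

Stop the algorithm just before an evaluation would make $S$ cease to be $\kappa$-light. Given $f$, the relative entropy between the two laws of the stopped run is at most $\kappa\sup_Sg^2/(2\delta)$, by the chain rule. If $\sigma=0$, the two laws coincide. Pinsker's inequality therefore gives
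$$
P(S\text{ is }\kappa\text{-light},\ \mathcal E\mid\mathcal G)\le P^0(\mathcal E\mid\mathcal G)+C\sqrt\kappa\tag{18}
$$
for every event $\mathcal E$ determined by $f$ and the outputs. In estimating $P^0$, we may treat $\hat v$, $W$ and $g$ outside $S$ as fixed.

*The value.* The function $\psi(t)=\delta^{-1/2}\operatorname{dist}(t_1,\mathbb R\setminus I)\,t_2\cdots t_d$ is a unit vector in the Cameron–Martin space of $g|_S$. As in (5), write $f=f_0+\zeta\psi$ and condition on $f_0$. On $\mathcal E_B$ we have $\psi(t^*)\ge c\rho\sqrt\delta$. Hence, if $\mathcal E_B$ holds at two values $\zeta_1<\zeta_2$, the corresponding minima differ by at least $c\rho\sqrt\delta(\zeta_2-\zeta_1)$. Since $\zeta$ has a bounded density,
$$
P^0(\mathcal E_B,\ |\hat v-f^*|\le\kappa\sqrt\delta\mid\mathcal G)\le C\kappa/\rho.\tag{19}
$$

*The location.* We may assume $\delta'\le\kappa\delta$, since otherwise $W$ is empty. Then $\delta\le\kappa$. For a cell with lower corner $(b_1,b')$, and $(s,u)$ in its closure, consider
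$$
f(s,u)-f(b_1,u)-f(s,b')+f(b_1,b').
$$
This field vanishes at the corner, and its increments between points at distance $y$ have variance at most $C\delta y$. By Dudley's entropy bound, the supremum of its absolute value has mean at most $C\delta$. By (2) and a union bound, the event $\mathcal A$ that this supremum is at most $\delta^{7/8}$ in every cell has probability at least $1-C\delta$. This estimate is unconditional.

For our candidate $B$, put $Y(s)=f(s,b')$ on the closure of $I$. Given $\mathcal G$, this is a linear function plus a Brownian bridge with variance parameter in $[4^{1-d},1]$. On $\mathcal A\cap\mathcal E_B$,
$$Y(t_1^*)\le\min Y+2\delta^{7/8}\le\min Y+2\sqrt{\delta'}.$$

Let $J\subset I$ be a dyadic interval of length $\delta'$ at distance at least $\rho\delta$ from the ends of $I$, and put
$$\pi_J=P\big(\inf_JY\le\min Y+2\sqrt{\delta'}\mid\mathcal G\big).$$
Let $I_0$ be the initial part of $I$ of length $\rho\delta$. It consists of $\rho\delta/\delta'$ dyadic intervals $J'$ of length $\delta'$. The translation taking $J'$ to $J$ maps $I_0$ into the closure of $I$, and $Y$ has stationary increments. Therefore
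$$
\frac{\rho\delta}{\delta'}\,\pi_J\le E\Big(\#\big\{J':\inf_{J'}Y\le\inf_{I_0}Y+2\sqrt{\delta'}\big\}\,\Big|\,\mathcal G\Big).
$$
On $I_0$, the law of the bridge has density at most $2$ with respect to that of Brownian motion. After rescaling $I_0$ to $[0,1]$, Brownian motion plus a linear function has the form $F_0+bZ$ up to an additive constant, as in the proof of Lemma 3. Lemma 2 bounds the right side by a constant, whatever the slope.

Thus $\pi_J\le C\delta'/(\rho\delta)$. Summing over such intervals $J\subset W$ gives
$$
P^0(\mathcal A,\ \mathcal E_B,\ t_1^*\in W\mid\mathcal G)\le C\kappa/\rho.\tag{20}
$$

Sum (18)–(20) over the candidates, and add (17) and, for the location, $P(\mathcal A^c)\le C\kappa$. The total is at most
$$C(\rho^{1/4}+\kappa+\sqrt\kappa/\rho+\kappa/\rho^2)\le C\kappa^{1/16}.\qquad\square$$

## 6 Nonadaptive estimation of the minimum

It remains to determine $e^{\rm val}_{n,1}$. Here the rate does depend on the dimension.

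**Theorem 3** *For the Wiener sheet on $[0,1]^d$ and $n\ge2$,*
$$
e^{\rm val}_{n,1}\asymp\begin{cases}n^{-1/4}(\log n)^{(d-1)/2}&\text{if }\sigma>0,\\ n^{-1/2}(\log n)^{d-1}&\text{if }\sigma=0.\end{cases}
$$
*The constants depend only on $d$ and $\sigma$.*

The idea is that Theorem 1 already supplies a good point, so only the linear problem of estimating the value at that point remains.

*Proof* We may take $n$ large and change it by constant factors. Let $\epsilon_n=n^{-1/4}$ if $\sigma>0$, and $\epsilon_n=n^{-1/2}$ if $\sigma=0$.

Consider any nonadaptive design that contains the one-round design of Theorem 1. By (1), extra points preserve (6), so $\|f(t')-f^*\|_2\le C\epsilon_n$. Given the observations, $t'$ is independent of $f$ and has the law of $t^*$. Every estimator therefore satisfies $\|\hat v-f(t')\|_2^2\ge E\Sigma(t^*)$, with equality for $\hat v=m(t')$. For such a design,
$$
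\inf_{\hat v}\|\hat v-f^*\|_2=\big(E\Sigma(t^*)\big)^{1/2}+O(\epsilon_n).\tag{21}
$$

The covariance of the sheet has eigenfunctions and eigenvalues
$$
\varphi_k(t)=\prod_i\sqrt2\sin\big((k_i-\tfrac12)\pi t_i\big),\qquad\lambda_k=\prod_i\big((k_i-\tfrac12)\pi\big)^{-2},\qquad k\in\mathbb N^d.
$$
For small $\lambda$, let $\varphi(t)$ be the vector of those $\varphi_k(t)$ with $\lambda_k\ge\lambda$, and let $\nu$ be its length. The usual count of lattice points in a hyperbolic cross gives
$$
\nu\asymp\lambda^{-1/2}\log^{d-1}(1/\lambda),\qquad\sum_{\lambda_k<\lambda}\lambda_k\le C\lambda\nu .
$$

*Upper bounds.* If $\sigma>0$, add $n$ independent uniform points $x_i$, with observed values $y_i$, and take $\lambda=1/n$. Given $f$, the estimator $n^{-1}\sum_iy_i\varphi(x_i)^\top\varphi(t)$ is unbiased for the truncated eigenfunction expansion of $f$ at $t$. Its mean-squared error for $f(t)$ is at most
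$$
2^d\Big(\sum_{\lambda_k<\lambda}\lambda_k+(1+\sigma^2)\nu/n\Big)\le Cn^{-1/2}\log^{d-1}n .
$$
The function $\Sigma$ depends only on the design, which is independent of $t^*$. So $E\Sigma(t^*)$ obeys the same bound.

If $\sigma=0$, use the expansion in the proof of Lemma 1 with $A=T$ and $M=2$, and add the grids with $\sum j_\nu\le L$. They have $O(2^LL^{d-1})$ points. For the sheet, the $f_{\mathbf j}$ are independent and have variance at most $C2^{-\sum j_\nu}$. Hence $\Sigma\le C2^{-L}L^{d-1}$. With $2^LL^{d-1}\asymp n$, this is $O(n^{-1}\log^{2(d-1)}n)$. In both cases (21) gives the upper bound.

*Lower bounds.* For $d=1$ use (16). Let $d\ge2$. Conditioning on the internal randomization, we may take the design to be deterministic. Add the design of Theorem 1, to obtain at most $2n$ points $x_i$.

By Lemma 5, the law of $t^*$ has a density bounded below on some set $S\subset D$ of positive measure. Under Lebesgue measure, $|\varphi_k|$ has the same distribution for all $k$, with no atom at zero. Hence $\int_S\varphi_k^2\ge c_2>0$ for all $k$.

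Replacing the covariance by the smaller covariance $\lambda\varphi(s)^\top\varphi(t)$ can only decrease the conditional variance. If $U$ is the matrix with rows $\varphi(x_i)^\top$ and $^+$ denotes the pseudoinverse, this gives
$$
\Sigma(t)\ge\lambda\,\varphi(t)^\top(\mathrm{Id}-\Pi)\varphi(t),\qquad\Pi=\lambda U^\top(\lambda UU^\top+\sigma^2\mathrm{Id})^+U .
$$
The matrix $\Pi$ is positive semidefinite and the $\varphi_k$ are orthonormal, so
$$
E\Sigma(t^*)\ge c\int_S\Sigma(t)\,dt\ge c\lambda(c_2\nu-\operatorname{tr}\Pi).
$$

If $\sigma>0$, then $\operatorname{tr}\Pi\le2^{d+1}n\nu\lambda/\sigma^2$. Taking $\lambda$ to be a small multiple of $1/n$ gives $E\Sigma(t^*)\ge cn^{-1/2}\log^{d-1}n$.

If $\sigma=0$, then $\operatorname{tr}\Pi\le2n$. Taking $\lambda$ to be a small multiple of $n^{-2}\log^{2(d-1)}n$ makes $c_2\nu\ge4n$, and gives $E\Sigma(t^*)\ge cn^{-1}\log^{2(d-1)}n$.

Since $d\ge2$, the term $O(\epsilon_n)$ in (21) is of smaller order in both cases. □

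The proof gives the same lower bounds for $(\int_T\Sigma)^{1/2}$, the error of $L_2$ approximation. Theorem 3 also shows that the usual rule of returning the best observed point is not optimal when $d\ge2$ and $\sigma=0$. An algorithm that returns an evaluation point knows the value there, so if it is nonadaptive its error is at least of order $n^{-1/2}(\log n)^{d-1}$. To attain $n^{-1/2}$, it must be allowed to return a point that it has never evaluated.
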